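\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,algorithm,algorithmic}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\VD}{\mathrm{VD}}

\title{A Square-Root Depth Threshold for Learning\\ Capability Models with a Reverting Simulator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Monte Carlo Query Synthesis (MCQS) learns the capabilities of a black-box agent from a simulator that can revert only to states it has already seen. Its convergence guarantee has no rate. We ask what rate any method with this access can achieve. We consider agents with $N$ states, a fixed capability set $C$, nonzero transition probabilities of at least a fixed $p\le 1/2$, and all reachable states within depth $H=\lceil N^\gamma\rceil$. For a fixed bound $\varepsilon$ on the expected variational distance, uniform resampling and a union bound give a learner with $(1-\varepsilon+o(1))\,N|C|\ln H/\ln\frac1{1-p}$ expected executions. We prove that this is optimal in the worst case, including the leading constant, if and only if $\gamma\le 1/2$. Up to depth $\sqrt N$, therefore, no form of query synthesis saves a constant fraction of the worst-case cost. For every $\gamma>1/2$, a learner guided by the dominator tree of its observations does save a small constant fraction. Our lower bound uses beta-splitting trees and determines the cost within a factor of two for every $\gamma\in(0,1]$.
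\end{abstract}

\section{Introduction}

We study how many executions it takes to learn what a black-box agent can do. \citet{mcqs} describe an agent by a \emph{capability model}, which gives the distribution of outcomes of each capability in each symbolic state. Their algorithm, MCQS, searches for queries on which a pessimistic and an optimistic model disagree. Their theorems state that its variational distance (VD) from the true model tends to zero, and that finitely many additional transitions make the two models agree. Neither theorem bounds the number of executions. This leaves open how much a better choice of queries could save.

The question is shaped by two features of their setting. First, VD is an average over transitions, so the learner may be wrong about a constant fraction of them. If it could start in any state, a constant number of executions per state and capability would suffice. Second, the learner can start only in states that it has seen. One overlooked outcome can then hide most of the model.

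There is a simple defense. Suppose that every possible outcome has probability at least $p$ and every reachable state is within $H$ steps. Try each capability about $\ln H/\ln\frac1{1-p}$ times in every state that appears. By a union bound along a shortest path, any given reachable state is found with probability $1-o(1)$. This \emph{uniform resampling} looks wasteful. On a long chain of states, for example, a learner can advance quickly and spend its effort only where it gets stuck.

We show that the worst-case value of such adaptivity changes at depth $\sqrt N$, where $N$ is the number of states (Table~\ref{tab}). Below this depth there are agents in which almost every state looks like a place where the learner got stuck, and uniform resampling has the optimal leading constant. At any polynomially larger depth this is impossible. In every graph of observations one can then mark a vanishing fraction of the states, in such a way that a learner stuck at a typical point of a long path finds that point marked.

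\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Starting states & Depth $H=\lceil N^\gamma\rceil$ & Optimal cost as $N\to\infty$\\
\midrule
any state & any $\gamma$ & $0$ (only $O(N)$ executions)\\
seen states & $\gamma\le1/2$ & exactly $\gamma$\\
seen states & $\gamma>1/2$ & strictly between $1/2$ and $\gamma$\\
seen states & $\gamma\ge 3/5$ & more than $0.55$\\
\bottomrule
\end{tabular}
\caption{Worst-case expected executions for fixed $C,p,\varepsilon$, in units of $(1-\varepsilon)N|C|\ln N/\ln\frac1{1-p}$. Uniform resampling costs $\gamma$.}
\label{tab}
\end{table}

This paper contributes: (1) a finite-sample version of the capability learning problem (Sec.~\ref{sec:frame}); (2) a family of agents that is hard for every learner (Sec.~\ref{sec:hard}); (3) a learner that uses dominator trees to locate overlooked outcomes (Sec.~\ref{sec:audit}); and (4) the resulting bounds and threshold (Sec.~\ref{sec:results}). We do not determine the exact constant for $\gamma>1/2$.

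\section{Formal Framework}
\label{sec:frame}

The learner knows a set $S$ of $N$ symbolic states, an initial state $s_0$ and a finite nonempty set $C$ of capabilities. As in the analysis of MCQS, executing $c$ in $s$ produces an independent draw from a distribution $P(\cdot\mid s,c)$. We identify the agent with $P$. Every such $P$ can be written as a capability model in the sense of \citet{mcqs}, with one conditional-effect rule per state and capability.

\subsection{The Finite-Sample Learning Problem}

Throughout, $C$, $p\in(0,1/2]$, $\varepsilon\in(0,1)$ and $\gamma\in(0,1]$ are fixed and $N\to\infty$. We write
\[
H=\lceil N^\gamma\rceil,\qquad \lambda=\ln\frac1{1-p}.
\]

\begin{definition}
An agent is \emph{admissible} if all its nonzero transition probabilities are at least $p$, and every state reachable from $s_0$ is reachable in at most $H$ transitions.
\end{definition}

\begin{definition}
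A \emph{learner} is a randomized adaptive procedure that knows the parameters above. In one \emph{execution} it chooses a capability $c$ and a state $s$ that it has seen, and observes a draw from $P(\cdot\mid s,c)$. Initially it has seen only $s_0$. When it stops, it outputs a vector $\hat P(\cdot\mid s,c)$ for each pair $(s,c)$, with nonnegative entries of sum at most one.
\end{definition}

An MCQS query runs a policy repeatedly from a seen state, so it is a sequence of executions. Our hard agents can be realized with the identity representation function and with primitive actions equal to capabilities. For them, executions are the same as simulator steps.

Let $\mathcal D^\star$ be the set of triples $(s,c,s')$ with $s$ reachable and $P(s'\mid s,c)>0$. The error measure in the convergence theorem for MCQS is
\[
\VD=\frac1{|\mathcal D^\star|}\sum_{(s,c,s')\in\mathcal D^\star}\bigl|\hat P(s'\mid s,c)-P(s'\mid s,c)\bigr|.
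\]

\begin{definition}
Consider the learners with $\E[\VD]\le\varepsilon$ on every admissible agent. Let $Q_N$ be the infimum, over these learners, of the worst-case expected number of executions on admissible agents. The \emph{normalized cost} is
\[
\kappa_N(\gamma)=\frac{\lambda\,Q_N}{(1-\varepsilon)\,N|C|\ln N}.
\]
\end{definition}

The factor $1-\varepsilon$ appears because a learner may give up at the start with probability almost $\varepsilon$.

\section{Hiding and Finding Overlooked Outcomes}

This section gives our two constructions and states their properties. All proofs are in Appendix~\ref{app}.

\subsection{Hard Agents from Splitting Trees}
\label{sec:hard}

We want a random finite tree in which a typical leaf could plausibly be the place where an infinite branch was overlooked.

Fix $\beta\in(1/2,1)$. Let $f_n$ be the coefficient of $z^n$ in $1-(1-z)^\beta$. The numbers $f_1,f_2,\dots$ are positive and sum to one. Define a law $\mu_n$ on ordered full binary trees with $n$ leaves as follows. For $n\ge2$, the root divides the leaves as $(y,n-y)$ with probability proportional to $f_yf_{n-y}$, and the two subtrees are drawn independently from $\mu_y$ and $\mu_{n-y}$. This is the beta-splitting model of \citet{aldous}, with parameter $-1-\beta$ in his convention.

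Put $\mu=\sum_nf_n\mu_n$. For a leaf $\ell$ of a tree $T$ with $n$ leaves, let $T_1,\dots,T_\Delta$ be the subtrees hanging off the path from the root to $\ell$, and define
\[
\nu(T,\ell)=\prod_{i=1}^\Delta\frac{\mu(T_i)}2,\qquad \omega(T,\ell)=\frac{\nu(T,\ell)}{\mu_n(T)}.
\]
The weight $\omega$ compares two explanations of $T$: an infinite tree cut at $\ell$, and a complete finite tree. Its typical size involves the digamma function $\psi$, through
\[
\theta(\beta)=\Bigl(\frac1{2\beta-1}+\psi(2-2\beta)-\psi(1-\beta)\Bigr)^{-1}>0 .
\]

\begin{lemma}
\label{lem:trees}
Let $T\sim\mu_n$ and let $\ell$ be a uniformly random leaf of $T$. As $n\to\infty$:
\begin{enumerate}
\item[(a)] the height of $T$ exceeds $n^\beta\ln^2n$ with probability $e^{-\Omega(\ln^2n)}$;
\item[(b)] for every $\delta>0$, we have $\omega(T,\ell)\ge n^{\theta(\beta)-1-\beta-\delta}$ with probability $1-o(1)$.
\end{enumerate}
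\end{lemma}

We turn trees into agents using two components. Let $m=\lceil\ln N\rceil$. A \emph{corridor} is a line of $m$ states. Every capability moves each of them to the next and leaves the last in place. A \emph{junction} is a state with two successors, each reached with probability $1/2$ under every capability.

Each leaf becomes a corridor. Each internal node becomes a junction leading to the entries of its two children. Independently with probability $1/m$, an internal node is also \emph{guarded} by a corridor placed before its junction. One uniformly random state--capability pair of that corridor is its \emph{door}. The door leads to the junction with probability $p$ and otherwise behaves as usual. The \emph{entry} of a node is the first state of its corridor if it has one, and otherwise its junction. Until its door opens, a guarded node looks exactly like a leaf.

Finally, set
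\[
n_0=\Bigl\lfloor\frac{\min(N,H^{1/\beta})}{m^7}\Bigr\rfloor,\qquad r=\Bigl\lfloor\frac N{(m+3)n_0}\Bigr\rfloor .
\]
Draw $r$ independent trees, each from $\mu_n$ with its own $n$ uniform on the set $I$ of integers in $[(1-1/m)n_0,n_0]$. Join their entries by a balanced binary tree of $r-1$ junctions, whose root is named $s_0$. If the resulting structure has at most $N$ states, give the other states distinct uniformly random names from $S\setminus\{s_0\}$.

Equivalently, each state receives a uniformly random unused name when it is first seen. This lets us run a learner on any structure, even an infinite one, by aborting the run if the names are exhausted. An aborted run does not count as stopping.

Let $\#e$ be the number of executions of a state--capability pair $e$. For a leaf $\ell$, put
\[
Z_\ell=\mathbf 1[\text{the learner stops, having entered the corridor of }\ell]\cdot\frac1{m|C|}\sum_{e}(1-p)^{\#e},
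\]
where $e$ ranges over the pairs of that corridor. Thus $Z_\ell$ measures the risk of having overlooked a door at $\ell$.

\begin{lemma}
\label{lem:kraft}
Fix a learner and one of the $r$ positions. Let $\E_T$ denote expectation when the tree in that position is $T$ and everything else is random as above. Then
\[
\sum_T\sum_{\ell}\nu(T,\ell)\,\E_T[Z_\ell]\le m,
\]
where $T$ ranges over all finite ordered full binary trees and $\ell$ over the leaves of $T$.
\end{lemma}

Lemma~\ref{lem:kraft} does not assume that the learner is accurate. Together with Lemma~\ref{lem:trees}, it shows that few leaves are both entered and lightly sampled. Accuracy is needed only to show that many leaves are entered.

\subsection{Auditing by Dominator Trees}
\label{sec:audit}

In this subsection $\gamma>1/2$. Fix an integer $R\ge2$ with
\begin{equation}
\label{eq:R}
\tfrac29R^{1-1/(2\gamma)}\ge4+7\ln R .
\end{equation}
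Such an $R$ exists precisely because $\gamma>1/2$. Put $K=\lceil\log_RH\rceil$, $\zeta=1/(8R^4\ln R)$ and $\eta=\zeta/5$.

A \emph{rooted graph} is a directed graph whose vertices are all reachable from a given root. A vertex $y$ \emph{dominates} $x$ if every path from the root to $x$ contains $y$. Domination is the ancestor relation of a tree \citep[see][]{lt}. Let $d(x)$ be the depth of $x$ in that tree.

We view the tree at $K+1$ scales. For $0\le k\le K$, the \emph{anchor} $a_k(x)$ is the dominator of $x$ at depth $R^k\lfloor d(x)/R^k\rfloor$, and the \emph{level-$k$ cell} of $x$ is
\[
B_k(x)=\{y:a_k(y)=a_k(x)\}.
\]
The cells form nested partitions, and $B_0(x)=\{x\}$. For $1\le k\le K$, let $j_k(x)=1+(\lfloor d(x)/R^{k-1}\rfloor\bmod R)$. Write $y\preceq_kx$ if $y\in B_k(x)$ and $a_{k-1}(y)$ dominates $a_{k-1}(x)$. Define
\[
\sigma_k(x)=\frac{|\{y:x\preceq_ky\}|}{|B_k(x)|},\qquad
W_k(x)=\sum_{y\preceq_kx}j_k(y),\qquad
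\tau_k(x)=\frac{j_k(x)\,|B_{k-1}(x)|}{W_k(x)} .
\]
Here $\sigma_k$ is the share of the cell that lies in or below the subcell of $x$. The ratio $\tau_k$ compares that subcell with the subcells above it. Both tend to be small where a long path has been cut off. Let $\phi_k=j_k(\sigma_k+\tau_k)$, which lies in $[0,2R]$.

\begin{definition}
A vertex $x$ is \emph{suspect} if
\[
\prod_{k=1}^Kj_k(x)>(R/9)^K\qquad\text{and}\qquad\sum_{k=1}^K\phi_k(x)<(3+7\ln R)K .
\]
\end{definition}

Let $w_0,w_1,\dots,w_{d(t)}=t$ be the dominators of a vertex $t$ in a rooted graph $G$, in order of depth. For $0\le d<d(t)$, the \emph{cut at $w_d$} is the subgraph $G_d$ induced by the vertices that $w_{d+1}$ does not dominate. It is again a rooted graph, and it is what a learner sees if it never reaches $w_{d+1}$.

\begin{lemma}
\label{lem:suspect}
Let $\gamma>1/2$ and let $G$ be a rooted graph with at most $N$ vertices.
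\begin{enumerate}
\item[(a)] At most $NH^{-\zeta}$ vertices of $G$ are suspect.
\item[(b)] Fix a vertex $t$ and $H$ consecutive integers. For at most $4RH^{1-\zeta}$ of those integers $d$ with $0\le d<d(t)$ does $w_d$ fail to be suspect in $G_d$.
\end{enumerate}
\end{lemma}

Algorithm~\ref{alg} samples less than the union bound requires, so it may overlook many transitions on a single path. It repairs these omissions by resampling the suspects.

\begin{algorithm}[h]
\caption{Dominator Audit}
\label{alg}
\begin{algorithmic}[1]
\STATE $b\gets\lceil(1-\eta)\ln H/\lambda\rceil$
\FOR{each of $\lceil H^{2\eta}\rceil$ rounds}
\WHILE{some seen state $s$ is unprocessed}
\STATE \emph{process} $s$: execute each capability $b$ times in $s$ (the \emph{base batches})
\ENDWHILE
\STATE $G\gets$ the graph of all observed transitions, rooted at $s_0$
\STATE \emph{audit}: execute each capability $\lceil\ln H/\lambda\rceil$ more times in every suspect of $G$
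\ENDFOR
\RETURN the frequencies in the base batches, and zero at unprocessed states
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lem:cover}
Let $\gamma>1/2$. Algorithm~\ref{alg} processes any given reachable state with probability $1-o(1)$, uniformly over the state and the admissible agent.
\end{lemma}

\section{Results}
\label{sec:results}

Recall that $C$, $p\le1/2$, $\varepsilon$ and $\gamma$ are fixed. Our first result applies to every learner, whatever computation it spends on choosing queries.

\begin{theorem}
\label{thm:lower}
For all $\gamma\in(0,1]$ and $\beta\in(1/2,1)$,
\[
\liminf_{N\to\infty}\kappa_N(\gamma)\ge\bigl(1-\beta+\theta(\beta)\bigr)\min(1,\gamma/\beta).
\]
\end{theorem}

The first claim of the next theorem is the standard union bound. The second comes from Algorithm~\ref{alg}.

\begin{theorem}
\label{thm:upper}
For all $\gamma\in(0,1]$, $\limsup_N\kappa_N(\gamma)\le\gamma$. If $\gamma>1/2$, then $\limsup_N\kappa_N(\gamma)\le(1-\eta)\gamma$, where $\eta>0$ depends only on $\gamma$.
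\end{theorem}

Together these bounds locate the threshold.

\begin{theorem}
\label{thm:main}
If $0<\gamma\le1/2$, then
\[
Q_N=(1-\varepsilon+o(1))\,\frac{N|C|\ln H}{\ln\frac1{1-p}} .
\]
If $1/2<\gamma\le1$, then
\[
\tfrac12<\liminf_N\kappa_N(\gamma)\le\limsup_N\kappa_N(\gamma)<\gamma .
\]
The lower limit is at least $\gamma-O((\gamma-\frac12)^2)$ as $\gamma\downarrow\frac12$, and it exceeds $0.55$ for $\gamma\ge3/5$.
\end{theorem}

\paragraph{Consequences for query synthesis}
For $\gamma\le1/2$, no change to the search procedure, exploration bonus, estimator or stopping rule of MCQS can improve on the worst-case leading constant of uniform resampling. For $\gamma>1/2$ an improvement is possible, but by a factor of less than two.

\paragraph{The price of reverting}
A learner that may start in any state of $S$ achieves $\E[\VD]\le\varepsilon$ with $\lceil1/(4\varepsilon^2)\rceil N|C|$ executions, because a frequency based on $b$ samples has mean absolute error at most $1/(2\sqrt b)$. The logarithm and the dependence on $p$ are therefore both caused by the restriction to seen states.

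\section{Related Work}

\citet{mcqs} introduced the setting studied here. The earlier method QACE \citep{qace} poses queries at specified symbolic states. Reverting to seen states is known as local simulator access in reinforcement learning, where it has been studied for policy learning in large state spaces \citep{resets,access}. Autonomous exploration \citep{limauer,tarbouriech} also concerns state discovery, but allows resets only to the initial state and seeks policies that reach the states found.

A known minimum transition probability is a standard assumption in statistical model checking. There, $\ln(1/\delta)/\lambda$ repetitions are used to rule out an unseen successor with confidence $1-\delta$ \citep{ashok}. Uniform resampling applies this idea along a path. \citet{akshay} show that without such an assumption a single rare transition defeats any sample bound for certifying reachability. Our bounds concern the cost that remains under the assumption.

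The closest lower bound is that of \citet{gu}. They prove that connectivity and $s$--$t$ connectivity of an $n$-vertex undirected graph need $\Omega(n^2\log n)$ noisy edge queries, by deleting a balanced edge from a uniform spanning tree. The idea of hiding a cut in a random tree is thus present in their work. Their connectivity bounds use a different oracle, have no depth parameter and do not identify the leading constant. In our construction, uniform binary trees are the limiting case $\beta=1/2$, and the bounds above $1/2$ come from non-uniform trees. \citet{fotakis} study spanning trees under one-sided errors. Sampling lightly and repairing mistakes later is a familiar strategy in noisy search \citep{feige}.

Our infinite tree follows the spine method for branching processes \citep{lpp}. The $n^\beta$ scale of distances in these splitting trees is known \citep{haas}; we prove the tail bound that we need. Our martingales over nested cells are in the spirit of local entropy averages \citep{hs}.

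\section{Conclusions and Future Work}

For a fixed minimum probability and depth $N^\gamma$, we determined the worst-case cost of capability learning to first order when $\gamma\le1/2$. We also showed that this is exactly the range in which the union bound is optimal. For $\gamma>1/2$, it remains open whether $\kappa_N(\gamma)$ converges and to what value. Theorem~\ref{thm:main} shows that the saving just above the threshold is at most quadratic in $\gamma-1/2$. The saving that we prove is much smaller.

\appendix
\section{Formal Proofs}
\label{app}

We prove the lower bound first, then the upper bound, and finally the threshold.

\subsection{Heights and Weights of Splitting Trees}

\begin{proof}[Proof of Lemma~\ref{lem:trees}]
For $a\in(0,2)$ write $F_a(z)=1-(1-z)^a=\sum_{x\ge1}f^a_xz^x$, so that $f=f^\beta$. For $a\ne1$,
\[
f_x^a=\frac{a\,\Gamma(x-a)}{\Gamma(1-a)\,x!},
\]
and $f^1_x=0$ for $x\ge2$. If $a<1$, then $f^a_x$ is positive and of order $x^{-1-a}$. For $\alpha\in(0,1)$ and $x\ge2$ define
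\[
g_x=\sum_{y=1}^{x-1}f_yf_{x-y},\qquad u_\alpha(x)=-\frac{\alpha}{\alpha+\beta}\,\frac{f_x^{\alpha+\beta}}{f^\alpha_x}.
\]
Comparing coefficients in $F_\alpha'F_\beta=F_\alpha'-\frac\alpha{\alpha+\beta}F'_{\alpha+\beta}$ gives
\begin{equation}
\label{eq:conv}
\sum_{y=1}^{x-1}yf^\alpha_yf_{x-y}=xf^\alpha_x\bigl(1+u_\alpha(x)\bigr).
\end{equation}
For $\alpha=\beta$ the left side equals $xg_x/2$ by symmetry. Hence $g_x=2f_x(1+u_\beta(x))$.

We use two cases. If $\alpha=1-\beta$, then $u_\alpha=0$. If $\beta\le\alpha<1$, then
\[
u_\alpha(x)=\Lambda(\alpha)\frac{\Gamma(x-\alpha-\beta)}{\Gamma(x-\alpha)},\qquad\text{where }\Lambda(\alpha)=-\frac{\Gamma(1-\alpha)}{\Gamma(1-\alpha-\beta)}>0 .
\]
In the second case $u_\alpha(x)$ is positive for all $x\ge2$ and asymptotic to $\Lambda(\alpha)x^{-\beta}$.

Let $n=x_0>x_1>\dots>x_\Delta=1$ be the numbers of leaves below the nodes on the path to $\ell$. This is a Markov chain that moves from $x$ to $y$ with probability $2yf_yf_{x-y}/(xg_x)$. Put $h(x)=f^\alpha_x/f_x$. By \eqref{eq:conv},
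\[
\E[h(x_{i+1})\mid x_i=x]=h(x)\,\frac{1+u_\alpha(x)}{1+u_\beta(x)}.
\]
Let $U_\alpha=\sum_{i<\Delta}\ln(1+u_\alpha(x_i))$. Optional stopping at the bounded time $\Delta$ gives
\begin{equation}
\label{eq:mart}
\E\bigl[e^{U_\beta-U_\alpha}\bigr]=h(n)/h(1)=O(n^{\beta-\alpha}).
\end{equation}

\emph{Part (a).} Take $\alpha=1-\beta$ in \eqref{eq:mart} to get $\E e^{U_\beta}=O(n)$. Every term of $U_\beta$ is at least a positive constant times $n^{-\beta}$. Markov's inequality therefore gives $\Pr(\Delta>n^\beta\ln^2n)=e^{-\Omega(\ln^2n)}$. The probability that some leaf is this deep is at most $n$ times larger.

\emph{Part (b).} The subtree $T_{i+1}$ has $x_i-x_{i+1}$ leaves. Expanding $\mu_n(T)$ along the path gives $\mu_n(T)=\prod_{i<\Delta}\mu(T_{i+1})f_{x_{i+1}}/g_{x_i}$. Thus
\begin{equation}
\label{eq:omega}
\omega(T,\ell)=\prod_{i<\Delta}\frac{g_{x_i}}{2f_{x_{i+1}}}=\frac{f_n}{f_1}\,e^{U_\beta}.
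\end{equation}
Take $\alpha\in(\beta,1)$. By \eqref{eq:mart} and Markov's inequality, with probability $1-o(1)$,
\[
U_\alpha-U_\beta\ge(\alpha-\beta)\ln n-\ln\ln n .
\]
Since $\psi$ increases on $(0,\infty)$,
\[
(\ln\Lambda)'(\alpha)=\frac1{\alpha+\beta-1}+\psi(2-\alpha-\beta)-\psi(1-\alpha)>0\qquad\text{on }[\beta,1).
\]
Choose $\xi>\Lambda(\alpha)/\Lambda(\beta)>1$. Then $\ln(1+u_\alpha(x))\le\xi\ln(1+u_\beta(x))$ for all but finitely many $x$. The $x_i$ are distinct, so $U_\alpha\le\xi U_\beta+O(1)$. Hence, with probability $1-o(1)$,
\[
U_\beta\ge\Bigl(\frac{\alpha-\beta}{\xi-1}-o(1)\Bigr)\ln n .
\]
Let $\xi\downarrow\Lambda(\alpha)/\Lambda(\beta)$ and then $\alpha\downarrow\beta$. The fraction tends to $1/(\ln\Lambda)'(\beta)=\theta(\beta)$. Since $f_n$ has order $n^{-1-\beta}$, the claim follows from \eqref{eq:omega}.
\end{proof}

\subsection{The Lower Bound}

\begin{proof}[Proof of Lemma~\ref{lem:kraft}]
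Place a random infinite tree in the chosen position. It has an infinite path $z_0,z_1,\dots$ starting at its root. Independently for each $i$, the node $z_{i+1}$ is the left or right child of $z_i$ with equal probability, and the other child carries a tree drawn from $\mu$. Add guards as before.

Let $\mathcal F_i$ be the event that $z_i$ is guarded and the learner stops, having entered its corridor but not reached its junction. On $\mathcal F_i$ the learner sees no state belonging to any $z_j$ with $j>i$. The events $\mathcal F_i$ are therefore disjoint.

Replace the subtree at $z_i$ by a leaf. This produces each pair $(T,\ell)$ with $\ell$ at depth $i$ with probability $\nu(T,\ell)$. Independently, $z_i$ is guarded and has a given door $e$ with probability $\frac1m\cdot\frac1{m|C|}$.

Fix all these choices and the rest of the structure. The finite runs in which this door never opens are exactly the finite runs on the structure with $T$ in place of the infinite tree. The probability of such a run is its probability under $T$ multiplied by $(1-p)^{\#e}$, since $e$ is deterministic under $T$ and nothing else differs. Hence
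\[
\Pr(\mathcal F_i)=\frac1m\sum_{(T,\ell):\ \ell\text{ at depth }i}\nu(T,\ell)\,\E_T[Z_\ell].
\]
Summing over $i$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take a learner with $\E[\VD]\le\varepsilon$ on all admissible agents. We may assume that it stops almost surely on them, since otherwise its cost is infinite. Run it on the random structure of Sec.~\ref{sec:hard}. Note that
\[
\ln n_0=(\min(1,\gamma/\beta)+o(1))\ln N,\qquad rn_0m=(1-o(1))N .
\]
Choose one of the $r$ trees uniformly and then a uniform leaf $\ell$ of it, independently of the run. Given the structure, every leaf is chosen with probability $(1+o(1))m/N$.

\emph{Step 1: the agent is admissible.} The structure has at most $rn_0$ junctions and at most $rn_0m$ states in leaf corridors. By Chebyshev's inequality, with probability $1-o(1)$ there are at most $2rn_0/m$ guards. There are then at most $rn_0(m+3)\le N$ states.

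By Lemma~\ref{lem:trees}(a) and a union bound, with probability $1-o(1)$ all $r$ trees have height at most $n_0^\beta m^2\le Hm^{-3/2}$. Every state is then within $(m+1)Hm^{-3/2}+O(m)\le H$ steps of $s_0$, for large $N$. All nonzero probabilities belong to $\{p,\frac12,1-p,1\}$. So the event $\mathcal V$ that the structure is an admissible agent has probability $1-o(1)$. Unused names are made absorbing states.

\emph{Step 2: the learner enters many leaves.} Condition on an admissible structure and on the run, including its output. The unseen states have uniformly random distinct unused names.

Consider a leaf corridor that was not entered. It has $(m-1)|C|$ transitions of probability one between distinct unseen states. Given the name of the source of such a transition, the name of its target is uniform among at least $m-1$ names. The expected estimate for the transition is thus at most $1/(m-1)$. So the corridor contributes total expected error at least $(m-2)|C|$.

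Only junction pairs and doors have two outcomes, so $|\mathcal D^\star|\le|C|(N+2rn_0)=(1+o(1))N|C|$. Therefore
\[
\varepsilon\ge\E[\VD\,\mathbf 1_{\mathcal V}]\ge(1-o(1))\Pr(\mathcal V\text{ and $\ell$ is not entered}).
\]
It follows that $\mathcal V$ holds and $\ell$ is entered with probability at least $1-\varepsilon-o(1)$.

\emph{Step 3: entered leaves are expensive.} Let $T$ be the tree containing $\ell$. Since $\mu_n(T)\,\omega(T,\ell)=\nu(T,\ell)$, Lemma~\ref{lem:kraft} gives
\[
\E[\omega(T,\ell)Z_\ell]\le\frac m{|I|\min I}=O(m^2/n_0^2).
\]
Fix a small $\delta>0$. Markov's inequality and Lemma~\ref{lem:trees}(b) show that, with probability $1-o(1)$,
\[
Z_\ell\le n_0^{-(1-\beta+\theta(\beta)-\delta)} .
\]
Let $\#\ell$ be the number of executions in the corridor of $\ell$. If the learner stops having entered it, Jensen's inequality gives $Z_\ell\ge\exp(-\lambda\,\#\ell/(m|C|))$. By Step 2, with probability at least $1-\varepsilon-o(1)$ both $\mathcal V$ and
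\[
\#\ell\ge m|C|\,(1-\beta+\theta(\beta)-\delta)\,\frac{\ln n_0}\lambda
\]
hold. The worst-case expected cost is at least
\[
(1-o(1))\frac Nm\,\E[\#\ell\;\mathbf 1_{\mathcal V}]\ge(1-\varepsilon-o(1))\,N|C|\,(1-\beta+\theta(\beta)-\delta)\,\frac{\ln n_0}\lambda .
\]
The error terms do not depend on the learner, and $\delta$ was arbitrary.
\end{proof}

\subsection{Properties of Suspects}

We use the Azuma--Hoeffding inequality in the following form. Suppose that $K$ random variables are adapted to a filtration, each has conditional mean at most zero given the preceding step, and each lies in a fixed interval of length $A$. Then their sum is at least $K$ with probability at most $e^{-2K/A^2}$.

We also use the inequalities $R^K<RH$, $N\le R^{K/\gamma}\le R^{2K}$ and $e^{-K/(8R^4)}\le H^{-\zeta}$.

\begin{proof}[Proof of Lemma~\ref{lem:suspect}(a)]
Put $\chi_k(x)=2j_k(x)\sqrt{|B_{k-1}(x)|/|B_k(x)|}$, which lies in $[0,2R]$. Let $B$ be a level-$k$ cell. Summing $j_k(x)$ over the pairs $x\preceq_ky$ in $B$ in two ways gives
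\[
\sum_{x\in B}j_k(x)\sigma_k(x)=\sum_{y\in B}\frac{W_k(y)}{|B|}.
\]
By the inequality of arithmetic and geometric means,
\[
\sum_{x\in B}\phi_k(x)=\sum_{x\in B}\Bigl(\frac{W_k(x)}{|B|}+\frac{j_k(x)^2|B_{k-1}(x)|}{W_k(x)}\Bigr)\ge\sum_{x\in B}\chi_k(x).
\]
Choose a uniform vertex $x$ and reveal $B_K(x),B_{K-1}(x),\dots,B_0(x)$ in turn. The difference $\chi_k(x)-\phi_k(x)$ is determined by $B_{k-1}(x)$, has mean at most zero given $B_k(x)$, and lies in $[-2R,2R]$. Hence
\[
\Pr\Bigl(\sum_k(\chi_k(x)-\phi_k(x))\ge K\Bigr)\le e^{-K/(8R^2)}\le H^{-\zeta}.
\]
Every suspect belongs to this event. Indeed, the cell ratios telescope, so the inequality of the means and \eqref{eq:R} give
\[
\frac1K\sum_k\chi_k(x)\ge2\Bigl(\prod_kj_k(x)\Bigr)^{1/K}|B_K(x)|^{-1/(2K)}\ge\tfrac29R^{1-1/(2\gamma)}\ge4+7\ln R,
\]
whereas $\frac1K\sum_k\phi_k(x)<3+7\ln R$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:suspect}(b)]
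A \emph{level-$k$ block} is a set of $R^k$ consecutive integers starting at a multiple of $R^k$. The given integers meet at most two level-$K$ blocks. Let $J$ be a level-$K$ block that meets $[0,d(t))$. Append a directed path of $R^K$ new vertices to $t$, and continue the sequence $w_d$ along it. The existing cuts do not change, $G_d$ is now defined for all $d\in J$, and the graph has at most $R^{3K}$ vertices. It suffices to prove that, for $d$ uniform in $J$,
\begin{equation}
\label{eq:goal}
\Pr(w_d\text{ is not suspect in }G_d)\le2H^{-\zeta}.
\end{equation}

\emph{Step 1: cells grow with the cut.} The graphs $G_d$ increase with $d$. For $d'\le d$ we have three facts.
\begin{enumerate}
\item[(i)] The dominators of $w_{d'}$ in $G_d$ are $w_0,\dots,w_{d'}$. This holds because simple paths from the root to $w_{d'}$ avoid $w_{d+1}$ and so lie in $G_d$.
\item[(ii)] A vertex of $G_d$ is dominated by $w_{d'}$ in $G_d$ if and only if it is so dominated in $G$. This holds because a path from the root that avoids $w_{d'}$ also avoids $w_{d+1}$.
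\item[(iii)] The dominator depth of a vertex in $G_d$ does not increase with $d$, because additional paths can only remove dominators.
\end{enumerate}
When $R^k$ divides $d'$, the level-$k$ cell anchored at $w_{d'}$ consists of the vertices that $w_{d'}$ dominates and that have depth less than $d'+R^k$. By (i)--(iii), this cell of $G_d$ can only grow as $d\ge d'$ increases.

\emph{Step 2: one scale.} Define the \emph{mass} of a level-$k$ block as $|B_k(w_d)|$ in $G_d$, where $d$ is its last index. Fix a level-$k$ block in $J$, with $k\ge1$. Let its $R$ sub-blocks have masses $A_1,\dots,A_R$ and last indices $d_1,\dots,d_R$. Put $X_0=X_0'=0$ and
\[
X_j=|B_k(w_{d_j})|\text{ in }G_{d_j},\qquad X'_j=\sum_{i\le j}iA_i .
\]
Both sequences are nondecreasing, and $X_R$ is the mass of the block. By Step 1, $A_1+\dots+A_j\le X_j$. In particular $A_j\le\min(X_j,X_j')$ and $X'_R\le RX_R$.

Let $d$ lie in sub-block $j$, and evaluate all quantities at $w_d$ in $G_d$. Then $j_k=j$. The level-$k$ cell has at most $X_j$ vertices. For $j\ge2$ it contains $X_{j-1}$ vertices of $G_{d_{j-1}}$. None of these is dominated by the anchor $a_{k-1}=w_{d_{j-1}+1}$, so none is counted in the numerator of $\sigma_k$. Hence, for every $j$,
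\[
\sigma_k\le1-X_{j-1}/X_j .
\]
Step 1 also gives $|B_{k-1}|\le A_j$ and $W_k\ge X'_{j-1}+j|B_{k-1}|$. Hence $\tau_k\le1-X'_{j-1}/X'_j$, and
\[
\phi_k\le\bar\phi_k:=j\Bigl(2-\frac{X_{j-1}}{X_j}-\frac{X'_{j-1}}{X'_j}\Bigr)\le 2R.
\]
The bound $\bar\phi_k$ depends only on the sub-block containing $d$. Using $1-1/u\le\min(1,\ln u)$ for $u\ge1$,
\[
\sum_{j=1}^Rj\Bigl(1-\frac{X_{j-1}}{X_j}\Bigr)\le R+\sum_{j=2}^R(j-1)\ln\frac{X_j}{X_{j-1}}=R+\sum_{j=1}^R\ln\frac{X_R}{X_j}.
\]
The same holds for $X'$. Averaging over a uniform $j$ yields
\begin{equation}
\label{eq:scale}
\E_j\bar\phi_k\le2+\ln R+2\,\E_j\ln(X_R/A_j).
\end{equation}
Let $Y_k=\min(R^2,\ln(X_R/A_j))\ge0$. Inequality \eqref{eq:scale} remains true with $Y_k$ in place of $\ln(X_R/A_j)$. Indeed, if the truncation matters for some $j$, then $2\,\E_jY_k\ge2R\ge\E_j\bar\phi_k$.

\emph{Step 3: all scales.} Reveal the blocks containing $d$ from level $K$ down to level $0$. The variables $\bar\phi_k-2Y_k-2-\ln R$ have conditional means at most zero and lie in an interval of length $2R+2R^2\le3R^2$. The ratios of masses telescope, so $\sum_kY_k\le3K\ln R$. Except with probability $e^{-2K/(9R^4)}$, we therefore have
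\[
\sum_k\phi_k<(3+\ln R)K+6K\ln R=(3+7\ln R)K .
\]
The digits $j_k$ are independent and uniform on $\{1,\dots,R\}$, and $\E\sqrt{R/j_k}\le2$. By Markov's inequality, $\prod_kj_k\le(R/9)^K$ has probability at most $(2/3)^K$. Each of the two exceptional probabilities is at most $e^{-K/(8R^4)}\le H^{-\zeta}$. This proves \eqref{eq:goal}.
\end{proof}

\subsection{The Upper Bound}

Lemma~\ref{lem:suspect}(b) concerns a single cut of a fixed graph, whereas the learner overlooks many transitions at once. We deal with this by exposing the omissions along one path in order.

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Fix a reachable state $t$ and a shortest path $s_0=v_0,\dots,v_L=t$, so $L\le H$. Choose capabilities $c_i$ with $P(v_{i+1}\mid v_i,c_i)\ge p$. Draw all base batches in advance, and let $q=(1-p)^b\le H^{\eta-1}$.

\emph{Step 1: missed indices.} Let $M$ be the set of indices $i$ such that $v_{i+1}$ does not occur in the base batch of $(v_i,c_i)$. Then $\E|M|\le Hq\le H^\eta$. So $|M|<H^{2\eta}$ with probability $1-o(1)$.

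Let $O_i$ be the set of outcomes other than $v_{i+1}$ that occur in this batch. Call $i$ \emph{regular} if $O_i$ contains every possible outcome other than $v_{i+1}$. There are at most $1/p$ possible outcomes. For large $N$ this gives
\[
\Pr(i\in M\mid i\text{ regular})\le\frac q{1-q/p}\le2q,\qquad
\Pr(i\in M,\ i\text{ not regular})\le\frac{(1-2p)^b}p\le\frac{q^2}p .
\]
Since $Hq^2=o(1)$, all indices in $M$ are regular with probability $1-o(1)$.

\emph{Step 2: progress.} At the start of a round, let $a$ be the largest index such that $v_a$ has been seen. Call the round \emph{fresh} if $v_a$ is unprocessed. The first round is fresh. Let $G$ be the graph formed in the round, and let $i^*$ be the largest index with $v_{i^*}\in G$. If $i^*=L$, then $t$ has been processed. Otherwise $a\le i^*<L$ and $i^*\in M$.

Say that a fresh round \emph{fails} if $i^*<L$, the index $i^*$ is regular, and the audit does not reveal $v_{i^*+1}$. If the audit does reveal that state, the next round is fresh and starts with an index larger than $i^*$. Consequently, if no round fails, all indices in $M$ are regular, and $|M|<H^{2\eta}$, then $t$ is processed in some round. It remains to bound the probability that a given round fails.

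\emph{Step 3: reduction to fixed graphs.} Condition on the history at the start of a fresh round. The base batches of $(v_i,c_i)$ for $a\le i<L$ are unused, so they retain their independent laws. Condition further on all other base batches and on the sets $O_i$ for $a\le i<L$. The events $\{i\in M\}$ for $a\le i<L$ remain independent. For regular $i$ they have probability at most $2q$.

For $E\subseteq[a,L)$, consider the following edges:
\begin{itemize}
\item those in the history or in the other base batches;
\item the edges $(v_i,o)$ with $a\le i<L$ and $o\in O_i$;
\item the edges $(v_i,v_{i+1})$ with $i\in[a,L)\setminus E$.
\end{itemize}
Let $G^E$ be the part of this graph reachable from $s_0$. Each $G^E$ is fixed under our conditioning, and $G=G^{M\cap[a,L)}$.

Let $\mathrm{Bad}(E)$ be the set of $i\in[a,L)$ such that $i$ exceeds every element of $E$, $v_i$ dominates $t$ in $G^E$, and $v_i$ is not suspect in the cut of $G^E$ at $v_i$. The set is empty if $t\notin G^E$. We claim that
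\begin{equation}
\label{eq:bad}
|\mathrm{Bad}(E)|\le4RH^{1-\zeta}.
\end{equation}
If the set is nonempty, choose $i\in\mathrm{Bad}(E)$ with $v_i$ of least dominator depth. A simple path from $s_0$ to $v_i$ contains no deeper dominator of $t$. It can be continued along $v_{i+1},\dots,v_L$ in $G^E$, so all deeper dominators lie among these at most $H$ vertices. The dominator depths arising from $\mathrm{Bad}(E)$ thus lie among $H$ consecutive integers. Lemma~\ref{lem:suspect}(b) gives \eqref{eq:bad}.

Now suppose that $i^*<L$, and take $E=M\cap[a,i^*)$. Then $t\in G^E\setminus G$, and the only edge of $G^E$ that starts in $G$ and is not an edge of $G$ is $(v_{i^*},v_{i^*+1})$. Hence $v_{i^*+1}$ dominates exactly the vertices outside $G$, and its parent in the dominator tree is $v_{i^*}$. In other words, $G$ is the cut of $G^E$ at $v_{i^*}$. If $v_{i^*}$ is not suspect in $G$, it follows that $i^*\in\mathrm{Bad}(M\cap[a,i^*))$.

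\emph{Step 4: the probability of failure.} The event $\{i\in M\}$ is conditionally independent of $M\cap[a,i)$. As $i$ varies, $M\cap[a,i)$ takes at most $|M|+1$ values. By \eqref{eq:bad}, the conditional probability that some regular $i\in M$ belongs to $\mathrm{Bad}(M\cap[a,i))$ is at most
\[
2q\;\E\bigl|\{i:i\in\mathrm{Bad}(M\cap[a,i))\}\bigr|\le2q\cdot4RH^{1-\zeta}\cdot\E[|M|+1],
\]
where both expectations are conditional. Removing the conditioning gives the bound $16RH^{2\eta-\zeta}$.

If $v_{i^*}$ is suspect, the audit misses $v_{i^*+1}$ with probability at most $1/H$. Since $\zeta=5\eta$, the probability that any round fails is at most
\[
\lceil H^{2\eta}\rceil\bigl(16RH^{2\eta-\zeta}+1/H\bigr)=O(H^{-\eta}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For the first claim, process every seen state with batch size $b=\lceil\ln(H\ln H)/\lambda\rceil$, and perform no audits. This costs at most $(1+o(1))N|C|\ln H/\lambda$ executions. A given reachable state stays unprocessed with probability at most $H(1-p)^b\le1/\ln H$.

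For the second claim, use Algorithm~\ref{alg}. By Lemma~\ref{lem:suspect}(a), its cost is at most
\[
N|C|b+\lceil H^{2\eta}\rceil\,NH^{-\zeta}|C|\,\lceil\ln H/\lambda\rceil=(1-\eta+o(1))\,N|C|\ln H/\lambda .
\]
By Lemma~\ref{lem:cover}, a given reachable state stays unprocessed with probability $o(1)$.

In either case, the error on a transition is at most the indicator that its source is unprocessed plus the error of its frequency in the pre-drawn base batch. The latter has mean at most $1/(2\sqrt b)$. So $\E[\VD]\le\delta_N$ on all admissible agents, for some sequence $\delta_N\to0$.

For large $N$, run the learner with probability $1-\varepsilon+\delta_N$, and otherwise output zero everywhere without any execution. Since $\VD\le1$, the expected error is at most $\varepsilon$. The expected cost is multiplied by $1-\varepsilon+o(1)$.
\end{proof}

\subsection{The Threshold}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
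The upper bounds are those of Theorem~\ref{thm:upper}. For the lower bounds, write $\beta=\frac12+x$. Since $\psi(1)-\psi(\frac12)=2\ln2$, we have $1/\theta(\beta)=\frac1{2x}+2\ln2+O(x)$ as $x\downarrow0$. Hence
\[
1-\beta+\theta(\beta)=\tfrac12+x-(8\ln2)\,x^2+O(x^3).
\]
If $\gamma\le\frac12$, letting $x\downarrow0$ in Theorem~\ref{thm:lower} gives $\liminf_N\kappa_N(\gamma)\ge\gamma$.

If $\gamma>\frac12$, any sufficiently small $x>0$ gives a bound strictly above $\frac12$. Taking $\beta=\gamma$ gives the quadratic estimate. Finally, $\psi(\frac45)-\psi(\frac25)=1.596\ldots<\frac53$, so $\theta(\frac35)>\frac3{20}$. For $\gamma\ge\frac35$, the choice $\beta=\frac35$ thus gives a bound above $\frac25+\frac3{20}=0.55$.
\end{proof}

\section{Limitations}

Our bounds are asymptotic and worst-case, for fixed $C$, $p$, $\varepsilon$ and $\gamma$. They are consistent with large gains from query synthesis on particular agents, such as those reported for MCQS. The hard agents may need many rules, so the lower bound does not cover classes with short descriptions. The upper bounds assume that $p$ and $H$ are known and that outcomes depend only on the symbolic state and the capability. The saving $\eta$ is very small: Algorithm~\ref{alg} establishes the location of the threshold and is not proposed as a practical method.

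\end{document}
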